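\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PX}{\mathcal P_X}
\newcommand{\SPX}{\widetilde{\mathcal P}_X}
\newcommand{\ki}{\mathbf{Ker}_{\mathbf I}}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\,d}
\newcommand{\one}{\mathbf 1}

\title{The Sharp Dimension Threshold for Equilibrium Distributions of t-Distributed Stochastic Neighbor Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu and Auffinger proved that, at perplexity proportional to the sample size, optimal t-SNE embeddings in $\R^s$ approach equilibrium distributions when the input has a compactly supported continuous density and the output kernel has decay exponent at least $s$. For the Student kernel $(1+r^2/\alpha)^{-\alpha}$ this requires $s\le2\alpha$. We show that the exact range is $s\le2\alpha+2$. Beyond it, we construct smooth compactly supported densities for which no equilibrium distribution exists. For standard t-SNE, the theorem therefore holds for all such densities if and only if $s\le4$. We also cover singular and unbounded inputs, prove convergence of the optimal loss for every positive decay exponent, and identify the rescaled limit of embeddings that spread to infinity.
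\end{abstract}

\tableofcontents

\section{Input and Output Kernels}

t-distributed stochastic neighbor embedding (t-SNE), due to van der Maaten and Hinton \cite{MH}, displays data $X_1,\dots,X_n\in\R^d$ as a configuration $Y_1,\dots,Y_n\in\R^s$. An input kernel and an output kernel assign probabilities to the pairs of points on the two sides, and the configuration is chosen to make their relative entropy small. The usual output kernel is $(1+r^2)^{-1}$. Heavier tails are used to resolve finer clusters \cite{KLSKB}.

This paper asks when optimal configurations keep a bounded scale as $n\to\infty$. We work in the framework of Auffinger and Fletcher \cite{AF} and of Gu and Auffinger \cite{GA}, with arbitrary $d,s\ge1$. Our first two conditions are implied by the conditions with the same numbers in \cite{GA}.

\begin{condition}\label{c:in}
The input kernel is $\ki(x,x',\sigma)=\exp(-w(\sigma|x-x'|^\theta))$, where $\theta>0$, $w\in C^1([0,\infty))$, $w(0)=0$, $w'>0$, and $H(t)=tw'(t)$ is nondecreasing.
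\end{condition}

\begin{condition}\label{c:out}
The output kernel is $k(|y-y'|)$, where $k\in C^1([0,\infty))$ is positive and nonincreasing, tends to zero at infinity, and has $k(0)=1$ and $k'(0)=0$.
\end{condition}

The \emph{Gaussian input kernel} has $w(t)=t$ and $\theta=2$. The \emph{Student kernel} with parameter $\alpha>0$ is $k(r)=(1+r^2/\alpha)^{-\alpha}$. Standard t-SNE combines the two, with $\alpha=1$.

\subsection*{Setup and notation}

Let $\mu_X$ be a Borel probability measure on $\R^d$ with support $K$, and let the $X_i$ be i.i.d.\ with law $\mu_X$. Neither a density nor compactness of $K$ is assumed. Fix $\rho\in(0,1)$. For $1<n\rho<n-1$, put
\begin{align}\label{eq:row}
p_{j|i}=\frac{\ki(X_i,X_j,\sigma_{n,i})}{\sum_{l\ne i}\ki(X_i,X_l,\sigma_{n,i})},
\qquad\text{where}\quad-\sum_{j\ne i}p_{j|i}\log p_{j|i}=\log(n\rho).
\end{align}
If the equation for $\sigma_{n,i}$ has several solutions, any of them may be used. If it has none, any positive number may be used. For $i\ne j$ set
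\[
p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad
q_{ij}=\frac{k(|Y_i-Y_j|)}{\sum_{l\ne l'}k(|Y_l-Y_{l'}|)}.
\]
The loss and its optimal value are
\[
L_n(Y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad d_n=\inf_YL_n(Y).
\]
We call a sequence $Y^{(n)}$ \emph{nearly optimal} if $L_n(Y^{(n)})-d_n\to0$.

For a probability measure $\nu$ on $\R^d$ and $\sigma\ge0$, let
\[
\pi^\nu_{x,\sigma}(u)=\frac{\ki(x,u,\sigma)}{\int\ki(x,\cdot,\sigma)\dd\nu},\qquad
F_\nu(x,\sigma)=\int\pi^\nu_{x,\sigma}\log\pi^\nu_{x,\sigma}\dd\nu+\log\rho .
\]
Write $\sigma^*(x)$ for the zero of $F_{\mu_X}(x,\cdot)$, constructed in Section~\ref{s:sigma}, and define
\[
\pi(x,x')=\pi^{\mu_X}_{x,\sigma^*(x)}(x'),\qquad p(x,x')=\tfrac12\bigl(\pi(x,x')+\pi(x',x)\bigr).
\]

Let $\PX$ consist of the probability measures on $\R^d\times\R^s$ with first marginal $\mu_X$. Given $\mu\in\PX$, double integrals are taken against $\dd\mu(x,y)\dd\mu(x',y')$, and $r=|y-y'|$. With
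\[
\ell(a,b)=a\log(a/b)-a+b\ge0,\qquad Z_\mu=\iint k(r),\qquad q_\mu=k(r)/Z_\mu,
\]
the continuum loss is
\begin{align}\label{eq:I}
I_\rho(\mu)=\iint\ell(p,q_\mu)=A_p+\iint pV(r)+\log Z_\mu,
\end{align}
where $A_p=\iint p\log p$ and $V=-\log k$. Its minimizers over $\PX$ are the \emph{equilibrium distributions}. The class $\SPX$ of stationary measures consists of those $\mu\in\PX$ for which
\begin{align}\label{eq:stationary}
\int(p-q_\mu)\,\nabla_y\log k(|y-y'|)\dd\mu(x',y')
\end{align}
converges absolutely and vanishes for $\mu$-almost every $(x,y)$.

\section{Main Results}

Three more conditions are needed. The first makes the perplexity equation solvable. It is a pointwise version of Condition 3 in \cite{GA}.

\begin{condition}\label{c:root}
For each $x\in K$ there is $\sigma>0$ with $F_{\mu_X}(x,\sigma)>0$.
\end{condition}

For the Gaussian input kernel it holds whenever every atom of $\mu_X$ has mass less than $\rho$ (Proposition~\ref{p:gauss}). The other two conditions describe the tail of $k$.

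\begin{condition}\label{c:rv}
There is $\beta\in(0,\infty]$ such that $k(tR)/k(R)\to t^{-\beta}$ as $R\to\infty$, for every $t>1$.
\end{condition}

\begin{condition}\label{c:tail}
With $\beta$ as in Condition~\ref{c:rv}, one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item $\beta\ge s$.
\item $\beta<s$, $p\in L^{s/\beta}(\mu_X\times\mu_X)$, and there is $\kappa>0$ such that $k(r)\le\kappa r^{-\beta}$ for all $r>0$ and
\[
\kappa r^{-\beta}-k(r)=O(r^{-s+\epsilon})\quad(r\to\infty)\qquad\text{for every }\epsilon>0.
\]
\end{enumerate}
\end{condition}

The integrability of $p$ is automatic when $K$ is compact. With the Gaussian input kernel, it also holds for finite mixtures of nondegenerate Gaussian laws (Proposition~\ref{p:gauss}). The Student kernel has $\beta=2\alpha$, and it meets the requirements on $k$ in (a) or (b) exactly when $s\le2\alpha+2$.

\begin{theorem}\label{t:main}
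Assume Conditions~\ref{c:in}--\ref{c:tail}. Then $I_\rho$ attains its minimum on $\PX$, and almost surely the following statements hold.
\begin{enumerate}[label=(\arabic*),nosep]
\item For each compact $K_0\subset K$ and all large $n$, equation \eqref{eq:row} has exactly one solution for every $i$ with $X_i\in K_0$.
\item $d_n\to\min_{\PX}I_\rho$.
\item Every nearly optimal sequence admits translations $a_n$ for which the measures $n^{-1}\sum_i\delta_{(X_i,Y_i^{(n)}-a_n)}$ are tight. All their weak limit points are equilibrium distributions.
\end{enumerate}
If $K$ is compact, every equilibrium distribution has compact support. If $K$ is compact or $k'/k$ is bounded, every equilibrium distribution lies in $\SPX$, so that $\min_{\PX}I_\rho=\min_{\SPX}I_\rho$.
\end{theorem}

\begin{remark}
Theorems 1 and 2 of \cite{GA} give these conclusions under alternative (a), for inputs with a continuous density on a compact support. Alternative (b) adds standard t-SNE in dimensions three and four, and every Student kernel with $\alpha<1$ in the plane. For standard t-SNE in the plane, Theorem~\ref{t:main} applies to every input law whose atoms have mass less than $\rho$.
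\end{remark}

Without Condition~\ref{c:tail}, the embedding may grow without bound. Its shape is then governed by a scale-invariant loss. For $\beta<s$ define
\begin{align}\label{eq:J}
E_\mu=\iint r^{-\beta},\qquad J_\rho(\mu)=\iint\ell\bigl(p,r^{-\beta}/E_\mu\bigr),
\end{align}
with $J_\rho(\mu)=\infty$ if $E_\mu=\infty$. Put $m=\inf_{\PX}I_\rho$ and $m_\infty=\inf_{\PX}J_\rho$.

\begin{theorem}\label{t:all}
Assume Conditions~\ref{c:in}--\ref{c:rv}. Almost surely, $d_n\to m$, and every subsequence of a nearly optimal sequence has a further subsequence along which
\begin{align}\label{eq:emp}
\mu_n=\frac1n\sum_{i=1}^n\delta_{(X_i,(Y^{(n)}_i-a_n)/R_n)}
\end{align}
converges weakly to some $\mu\in\PX$, for suitable $a_n\in\R^s$ and $R_n>0$, in one of two ways:
\begin{enumerate}[label=(\roman*),nosep]
\item $R_n=1$ and $\mu$ minimizes $I_\rho$;
\item $R_n\to\infty$, $\beta<s$, $m=m_\infty$, and $\mu$ minimizes $J_\rho$.
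\end{enumerate}
\end{theorem}

Our last result shows that (ii) occurs for every Student kernel not covered by Theorem~\ref{t:main}.

\begin{theorem}\label{t:sharp}
Take the Gaussian input kernel and a Student kernel with $s>2\alpha+2$. There are $d>s$, $\rho\in(0,1)$, and a law $\mu_X$ with density in $C_c^\infty(\R^d)$ for which $I_\rho$ has no minimizer in $\PX$. Almost surely, every nearly optimal sequence satisfies
\begin{align}\label{eq:escape}
\sup_{a\in\R^s}\frac1n\#\{i:|Y_i^{(n)}-a|\le R\}\longrightarrow0\qquad\text{for every }R<\infty.
\end{align}
For this input, $J_\rho$ has a unique minimizer up to similarities of $\R^s$.
\end{theorem}

\begin{remark}
The input in Theorem~\ref{t:sharp} is specially constructed, and we do not estimate $d$. Escape does not occur for all choices of $\rho$; see Remark~\ref{r:rho}. We prove optimality of Condition~\ref{c:tail} only within the Student family.
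\end{remark}

We now compare these results with earlier work. The equilibrium problem was introduced in \cite{AF}, whose Theorem 1.1 is stated for standard t-SNE in every dimension $s\ge2$. The tightness argument there (Lemma 9 of the arXiv version) estimates only the input coordinate. Tightness of the outputs was proved in \cite{GA} under alternative (a), which for standard t-SNE means $s=2$. Theorem~\ref{t:main} supplies the cases $s=3,4$, in the formulation of \cite{GA}. Theorem~\ref{t:sharp} shows that the statement is false for each $s\ge5$.

For a fixed sample and planar output, Jeong and Wu \cite{JW} study boundedness of the gradient flow and existence of minimizers. Haridas and Murray \cite{HM} point to asymptotic scale invariance as an obstacle to tightness of the continuum flow. The finite-sample version of $J_\rho$ with $\beta=2$ appears as a quality measure in \cite{SGMK}. For sublinear perplexity, the embeddings must be rescaled \cite{MP}. Calder, Huang, Murray, and Pickarski \cite{CHMP} derive a local energy in that regime, with repulsion $\log\iint r^{-2}$ when $s\ge3$, and show that microstructure prevents existence of minimizers when $d>s$. That mechanism differs from the one here, where $\rho$ is fixed and compactness is lost by dilation.

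Several ideas in our proofs are borrowed. Rescaling a divergent sequence to obtain a Riesz energy comes from \cite{GA}, as do Lemma~\ref{l:riesz} and the arguments for Propositions~\ref{p:upper} and~\ref{p:support}. Strict comparison with a problem at infinity is the method of concentration-compactness \cite{L}. The exponent $\beta+2$ also governs the dimension of minimizers of interaction energies \cite{BCLR}. The counterexample adapts the positive semidefinite stresses of Connelly \cite{C}, and uses Schoenberg's representation of kernels as squared Euclidean distances \cite{S}.

\subsection{Outline of the paper}
Section~\ref{s:sigma} constructs $\sigma^*$ for general inputs. Section~\ref{s:proofs} proves Theorems~\ref{t:main} and~\ref{t:all}. Its main step is Proposition~\ref{p:strict}, which averages over dilations to show that some finite scale is strictly better than infinite scale. Section~\ref{s:examples} lists kernels, and Section~\ref{s:counter} proves Theorem~\ref{t:sharp}.

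\section{Existence and Uniqueness of \texorpdfstring{$\sigma^*$}{sigma*}}\label{s:sigma}

Condition~\ref{c:in} is in force in this section.

\begin{lemma}\label{l:mono}
The quantities $\pi^\nu_{x,\sigma}(u)$ and $F_\nu(x,\sigma)$ are jointly continuous in all their arguments, with the weak topology on $\nu$, and $F_\nu(x,0)=\log\rho$. If $0<\sigma_1<\sigma_2$, then $F_\nu(x,\sigma_1)\le F_\nu(x,\sigma_2)$. The inequality is strict unless
\begin{align}\label{eq:ratio}
u\longmapsto\int_{\sigma_1}^{\sigma_2}H(t|x-u|^\theta)\frac{dt}t
\end{align}
is constant on the support of $\nu$.
\end{lemma}

\begin{proof}
We have $F_\nu=-B/A-\log A+\log\rho$, where $A>0$ and $B$ are the $\nu$-integrals of $e^{-w}$ and $we^{-w}$, evaluated at $\sigma|x-u|^\theta$. Both integrands are bounded and jointly continuous. This gives the first assertion.

Write $\pi_j=\pi^\nu_{x,\sigma_j}$. Then
\[
F_\nu(x,\sigma_2)-F_\nu(x,\sigma_1)=\int\pi_2\log\frac{\pi_2}{\pi_1}\dd\nu+\operatorname{Cov}_{\pi_1\nu}\Bigl(\frac{\pi_2}{\pi_1},\log\pi_1\Bigr).
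\]
Up to a constant, \eqref{eq:ratio} equals $-\log(\pi_2/\pi_1)$. Both arguments of the covariance are thus nonincreasing functions of $|x-u|$, and the covariance is nonnegative. The first term is positive unless $\pi_1=\pi_2$ on the support of $\nu$.
\end{proof}

\begin{proposition}\label{p:sigma}
Under Condition~\ref{c:root}, $F_{\mu_X}(x,\cdot)$ is strictly increasing for each $x\in K$ and has one zero $\sigma^*(x)>0$. The function $\sigma^*$ is continuous on $K$. The functions $\pi$ and $p$ are positive continuous probability densities on $K^2$, and $0\le A_p\le\log(1/\rho)$.
\end{proposition}

\begin{proof}
Condition~\ref{c:root} excludes $K=\{x\}$. The function \eqref{eq:ratio} vanishes only at $u=x$, so Lemma~\ref{l:mono} gives strict monotonicity. A zero exists by the intermediate value theorem. The signs of $F_{\mu_X}(\cdot,\sigma^*(x)\pm\epsilon)$ persist near $x$, which gives continuity. Finally, $\iint\pi\log\pi=\log(1/\rho)$, and the bounds on $A_p$ follow from convexity of $t\log t$.
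\end{proof}

\begin{proposition}\label{p:gauss}
Take the Gaussian input kernel.
\begin{enumerate}[label=(\alph*),nosep]
\item If all atoms of $\mu_X$ have mass less than $\rho$, then Condition~\ref{c:root} holds.
\item If $\mu_X$ is absolutely continuous and $\int e^{t|u|}\dd\mu_X(u)<\infty$ for all $t$, then $p\in L^a(\mu_X\times\mu_X)$ for all $a<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $x\in K$, the measure $\pi^{\mu_X}_{x,\sigma}\mu_X$ gives mass at most $e^{-3\sigma\epsilon^2}/\mu_X(B(x,\epsilon))$ to the complement of $B(x,2\epsilon)$. It therefore converges to $\delta_x$ as $\sigma\to\infty$. Lower semicontinuity of relative entropy gives $\liminf_\sigma F_{\mu_X}(x,\sigma)\ge\log(\rho/\mu_X\{x\})>0$, proving (a).

For (b), let $h(b,\sigma)$ be the relative entropy of the tilt of $\mu_X$ by $e^\phi$, where $\phi(u)=b\cdot u-\sigma|u|^2$ and $(b,\sigma)\in\R^d\times[0,\infty)$. The function $h$ is continuous. It is nondecreasing along rays from the origin, since its derivative along a ray is a nonnegative multiple of a variance.

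It also tends to infinity along each ray. Indeed, the tilt by $e^{t\phi}$ concentrates on $\{\phi>a\}$ for every $a<\operatorname{ess\,sup}\phi$, and these sets have arbitrarily small $\mu_X$-measure because the law of $\phi$ has no atoms. By compactness of the set of directions, $\{h\le\log(1/\rho)\}$ is bounded. This set contains $(2\sigma^*(x)x,\sigma^*(x))$ for every $x\in K$. Hence $\pi(x,u)\le Ce^{C|u|}$ uniformly in $x$.
\end{proof}

\section{Proofs of the Convergence Theorems}\label{s:proofs}

We assume Conditions~\ref{c:in}--\ref{c:rv}. We work on the almost sure event that all $X_i$ lie in $K$ and $n^{-1}\sum_i\delta_{X_i}\Rightarrow\mu_X$. In this section $\Prob$ and $\E$ refer to a uniformly chosen ordered pair $(i,j)$ of distinct indices. Put
\[
\pi_n(i,j)=(n-1)p_{j|i},\quad p_n=n(n-1)p_{ij},\quad Z_n=\E k(|Y_i-Y_j|),\quad q_n=\frac{k(|Y_i-Y_j|)}{Z_n}.
\]
Then $p_n=\frac12(\pi_n(i,j)+\pi_n(j,i))$, $\E p_n=\E q_n=1$, and $L_n(Y)=\E\ell(p_n,q_n)$.

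\subsection{Convergence of the input probabilities}

\begin{lemma}\label{l:input}
Statement (1) of Theorem~\ref{t:main} holds, and $p_n-p(X_i,X_j)\to0$ in $\Prob$-probability. The variables $p_n$ are uniformly integrable, and $\limsup_n\E[p_n\log p_n]\le A_p$.
\end{lemma}

\begin{proof}
Let $\nu_{n,i}=(n-1)^{-1}\sum_{j\ne i}\delta_{X_j}$. Equation \eqref{eq:row} reads
\begin{align}\label{eq:row2}
F_{\nu_{n,i}}(X_i,\sigma)=\log(1-1/n).
\end{align}
Take any subsequence and indices $i_n$ with $X_{i_n}\to x\in K$. Then $\nu_{n,i_n}\Rightarrow\mu_X$. Fix $0<\epsilon<\sigma^*(x)$. By Lemma~\ref{l:mono} and Proposition~\ref{p:sigma}, equation \eqref{eq:row2} eventually has a solution, and all its solutions are within $\epsilon$ of $\sigma^*(x)$.

Fix $u_0\in K\setminus\{x\}$. The support of $\nu_{n,i_n}$ contains points tending to $x$ and points tending to $u_0$. Uniformly for $|t-\sigma^*(x)|\le\epsilon$, the integrand of \eqref{eq:ratio}, centered at $X_{i_n}$, tends to zero at the former and stays away from zero at the latter. The solution is therefore eventually unique. By compactness, this proves statement (1) and shows that $\pi_n(i,j)-\pi(X_i,X_j)\to0$ uniformly over $X_i,X_j\in K_0$. Tightness of the inputs gives convergence in probability.

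Let $\phi(t)=\ell(t,1)$. If \eqref{eq:row2} has no solution, its left side stays below its right side. So every row has $F_{\nu_{n,i}}(X_i,\sigma_{n,i})\le0$, and $\E\phi(\pi_n(i,j))\le\log(1/\rho)$. By convexity,
\[
\Gamma_n=\tfrac12\phi(\pi_n(i,j))+\tfrac12\phi(\pi_n(j,i))-\phi(p_n)\ge0,
\qquad\E\phi(p_n)\le\log(1/\rho)-\E\Gamma_n .
\]
This gives uniform integrability. Fatou's lemma for convergence in law gives $\liminf\E\Gamma_n\ge\log(1/\rho)-A_p$, and the last assertion follows.
\end{proof}

\subsection{Tightness after rescaling}

\begin{lemma}\label{l:tight}
Suppose that $L_n(Y^{(n)})\le M<\infty$ along an infinite set of $n$. Consider two cases:
\begin{enumerate}[label=(\roman*),nosep]
\item $\inf_nZ_n>0$, and $R_n=1$;
\item $Z_n\to0$, and $R_n\to\infty$ is chosen so that $k(R_n)=Z_n$.
\end{enumerate}
In each case there are translations for which the measures \eqref{eq:emp} are tight.
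\end{lemma}

\begin{proof}
Put $r_n=|Y_i-Y_j|/R_n$ and $k_n(r)=k(R_nr)/Z_n$, so that $q_n=k_n(r_n)$. For $0<t<a$, Markov's inequality gives
\[
\Prob\{q_n\le t\}\le\Prob\{p_n\le a\}+M/\ell(a,t).
\]
Let $n\to\infty$, then $t\downarrow0$, then $a\downarrow0$. Since $p>0$, we get $\lim_{t\downarrow0}\limsup_n\Prob\{q_n\le t\}=0$. In both cases $\lim_{R\to\infty}\limsup_nk_n(R)=0$, and $r_n>R$ implies $q_n\le k_n(R)$. Hence the variables $r_n$ are tight.

Choose $r_*$ with $\Prob\{r_n\le r_*\}\ge1/2$ for all $n$. Some closed ball of radius $r_*$ contains at least half of the points $Y_i/R_n$. The fraction of points farther than $R+r_*$ from its center is at most $2\Prob\{r_n>R\}$. Translating this center to the origin proves the lemma.
\end{proof}

\subsection{Lower bound for the optimal values}

\begin{lemma}[{\cite[Lemma 7]{GA}}]\label{l:riesz}
For every probability measure on $\R^s$ and every $a\ge s$, $\iint r^{-a}=\infty$.
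\end{lemma}

\begin{proof}
Divide a cube of positive mass into $O(t^{-s})$ cells of diameter less than $t\le1$. By Cauchy--Schwarz, the measure of $\{r<t\}$ is at least a constant times $t^s$. Now integrate against $t^{-a-1}\dd t$.
\end{proof}

\begin{lemma}\label{l:lower}
In the setting of Lemma~\ref{l:tight}, suppose that $\mu_n\Rightarrow\mu$. Then $\mu\in\PX$. In case (i), $\liminf L_n(Y^{(n)})\ge I_\rho(\mu)$. In case (ii), $\beta<s$ and $\liminf L_n(Y^{(n)})\ge J_\rho(\mu)$.
\end{lemma}

\begin{proof}
The first marginal of $\mu$ is $\mu_X$. By Lemma~\ref{l:input}, $(p_n,r_n)$ converges in law to $(p,r)$ under $\mu\times\mu$. We realize this convergence almost surely. In case (i), $Z_n\to Z_\mu$ and $q_n\to q_\mu$, so Fatou's lemma applies.

Consider case (ii). If $\beta=\infty$, then $q_n\to\infty$ on $\{r<1\}$. This set has positive measure, contradicting $\E q_n=1$. If $\beta<\infty$, monotonicity of $k_n$ and Condition~\ref{c:rv} give $q_n\to r^{-\beta}$ in $(0,\infty]$. Thus $E_\mu\le1$, and $\beta<s$ by Lemma~\ref{l:riesz}. Fatou's lemma now yields
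\[
\liminf L_n(Y^{(n)})\ge\iint\ell(p,r^{-\beta})=J_\rho(\mu)+E_\mu-1-\log E_\mu\ge J_\rho(\mu).\qedhere
\]
\end{proof}

\subsection{Upper bound for the optimal values}

Let $\Pi_L$ be the projection onto the closed ball of radius $L$ about the origin in $\R^s$. Write $\mu^R$ for the image of $\mu$ under $(x,y)\mapsto(x,Ry)$.

\begin{proposition}\label{p:upper}
Almost surely, $\limsup_nd_n\le m\le A_p$.
\end{proposition}

\begin{proof}
The measure $\mu_X\times\delta_0$ has loss $A_p$. Applying $\Pi_L$ to the outputs does not increase $V(r)$, and the normalizer converges to $Z_\mu$ as $L\to\infty$. So $m$ is approached by a sequence of measures with bounded outputs.

For each measure $\mu$ in this sequence, draw $Y_i$ independently from the conditional law of $y$ given $x=X_i$. Almost surely the joint empirical measures converge to $\mu$. In
\[
L_n(Y)=\E[p_n\log p_n]+\E[p_nV(|Y_i-Y_j|)]+\log Z_n,
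\]
the factor $V$ is bounded. Lemma~\ref{l:input} therefore gives $\limsup d_n\le I_\rho(\mu)$ almost surely. This event depends only on the inputs, and we intersect over the sequence.
\end{proof}

\begin{lemma}\label{l:infinity}
If $\beta<s$, then $m\le m_\infty$.
\end{lemma}

\begin{proof}
Suppose that $J_\rho(\mu)<\infty$. Since $p\log p$ is integrable, so is $p\log r$, and
\begin{align}\label{eq:J2}
J_\rho(\mu)=A_p+\beta\iint p\log r+\log E_\mu .
\end{align}

We first reduce to an output law with bounded support and bounded density. Let $U$ be independent and uniform in the unit ball, and let $0<\epsilon<1$. Replacing $y$ by $y+\epsilon U$ does not increase $E_\mu$, because $r^{-\beta}$ is a positive mixture of Gaussians, each with positive Fourier transform. The average of $|y+\epsilon(U-U')|^{-\beta}$ over $U,U'$ is bounded in $y$. Hence the Riesz energy of $\Pi_Ly+\epsilon U$ converges to that of $y+\epsilon U$ as $L\to\infty$. All the new distances are at most $r+2$. Let $L\to\infty$ and then $\epsilon\downarrow0$. By the reverse Fatou lemma, the upper limit of \eqref{eq:J2} for the outputs $\Pi_Ly+\epsilon U$ is at most $J_\rho(\mu)$. This gives the reduction.

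For such an output law, put $k_R(r)=k(Rr)/k(R)$. Then
\[
I_\rho(\mu^R)=A_p-\iint p\log k_R(r)+\log\iint k_R(r).
\]
Fix $\beta<\beta'<s$. Since $k(t)\le2^{\beta'}k(2t)$ for large $t$ and $k\le1$, iteration gives $k_R(r)\le C\max(1,r^{-\beta'})$ for large $R$. Also, $-\log k_R$ is uniformly bounded above on bounded sets. Dominated convergence and the reverse Fatou lemma give $\limsup_{R\to\infty}I_\rho(\mu^R)\le J_\rho(\mu)$.
\end{proof}

\subsection{Comparison of finite and infinite scale}

\begin{proposition}\label{p:strict}
Assume Condition~\ref{c:tail}(b). If $J_\rho(\mu)<\infty$, then $I_\rho(\mu^R)<J_\rho(\mu)$ for some $R\in(0,\infty)$.
\end{proposition}

\begin{proof}
Dilate so that $E_\mu=1$, and put $q=r^{-\beta}$. Write
\[
k(t)=\kappa t^{-\beta}e^{-\psi(t)},\qquad\varphi=1-e^{-\psi}.
\]
Then $0\le\psi\le(1+\psi)\varphi$. By \eqref{eq:I}, \eqref{eq:J2}, and $\log t\le t-1$,
\begin{align*}
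I_\rho(\mu^R)-J_\rho(\mu)&=\iint p\,\psi(Rr)+\log\iint qe^{-\psi(Rr)}\\
&\le\iint\varphi(Rr)\bigl[p\,(1+\psi(Rr))-q\bigr].
\end{align*}
Suppose that the left side is nonnegative for every $R$. Then
\begin{align}\label{eq:everyR}
\frac12\iint\varphi(Rr)\,q\le\iint\varphi(Rr)\Bigl[p\,(1+\psi(Rr))-\frac q2\Bigr]_+\qquad(R>0).
\end{align}

Take $(s-\beta)/2\le\gamma<s-\beta$ and put $a=\gamma/\beta$, so that $r^{-\gamma}=q^a$. Integrate \eqref{eq:everyR} against $R^{\gamma-1}\dd R$ and substitute $t=Rr$. Tonelli's theorem and the inequality $q^a(P-q/2)_+\le2^aP^{1+a}$ give
\begin{align}\label{eq:mellin}
\frac12\int_0^\infty t^{\gamma-1}\varphi\dd t\;\iint q^{1+a}
\le2^a\int_0^\infty t^{\gamma-1}\varphi\,(1+\psi)^{1+a}\dd t\;\iint p^{1+a}.
\end{align}
The $t$-integral on the left is finite, because $\varphi(t)=O(t^{\beta-s+\epsilon})$ at infinity for every $\epsilon>0$. It is bounded below uniformly in $\gamma$, because $\varphi(0+)=1$. Moreover, $\psi$ is bounded on $[1,\infty)$ and is $O(1+|\log t|)$ on $(0,1]$. The ratio of the right $t$-integral to the left one is therefore bounded uniformly in $\gamma$. Hence
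\[
\iint r^{-\beta-\gamma}\le C\Bigl(1+\iint p^{s/\beta}\Bigr),
\]
with $C$ independent of $\gamma$. Letting $\gamma\uparrow s-\beta$ gives $\iint r^{-s}<\infty$, contrary to Lemma~\ref{l:riesz}.
\end{proof}

\subsection{Compact support and stationarity}

We recall the arguments of \cite[Propositions 6 and 7]{GA}, which need no input density.

\begin{proposition}\label{p:support}
Let $\mu$ minimize $I_\rho$. If $K$ is compact, then $\mu$ has compact support. If $K$ is compact or $k'/k$ is bounded, then $\mu\in\SPX$.
\end{proposition}

\begin{proof}
If $K$ is compact, $p$ lies between two positive constants. Thus $\iint V(r)<\infty$, and some $y_0$ satisfies $\int V(|y_0-y'|)\dd\mu<\infty$. Put $W(x,y)=\int(pV(r)+q_\mu)\dd\mu(x',y')$. Move a fraction $t$ of the mass in a Borel set $B$ from $(x,y)$ to $(x,y_0)$. Then \eqref{eq:I} becomes a quadratic in $t$ plus the logarithm of a quadratic, with finite coefficients. Its derivative at zero is $2\int_B(W(x,y_0)-W(x,y))\dd\mu$, and must be nonnegative. So $W(x,y)\le\sup_{x\in K}W(x,y_0)<\infty$ almost everywhere. Since $W(x,y)\to\infty$ uniformly in $x$ as $|y|\to\infty$, the support is compact.

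For stationarity, replace $y$ by $y+t\phi(x,y)$, where $\phi$ is bounded and measurable. Under either hypothesis, $k'/k$ is bounded on the distances that occur for $|t|\le1$, so we may differentiate under the integrals. The derivative of $I_\rho$ at zero is $-2$ times the $\mu$-integral of $\phi$ against \eqref{eq:stationary}. It vanishes for all $\phi$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:main} and~\ref{t:all}}

\begin{proof}[Proof of Theorem~\ref{t:all}]
By Proposition~\ref{p:upper}, a nearly optimal sequence has bounded loss. From any subsequence we can extract one that falls under case (i) or (ii) of Lemma~\ref{l:tight}, and along which $\mu_n\Rightarrow\mu$. Lemmas~\ref{l:lower} and~\ref{l:infinity} give, respectively,
\[
m\ge\limsup d_n\ge\liminf d_n\ge I_\rho(\mu)\ge m
\]
or
\[
m\ge\limsup d_n\ge\liminf d_n\ge J_\rho(\mu)\ge m_\infty\ge m.
\]
All these inequalities are equalities, and the theorem follows.
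\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Case (ii) in the preceding proof cannot occur. Under Condition~\ref{c:tail}(a) this is because it requires $\beta<s$. Under (b), Proposition~\ref{p:strict} would give $I_\rho(\mu^R)<J_\rho(\mu)=m$. Thus $\inf_nZ_n>0$ for every nearly optimal sequence. Lemma~\ref{l:tight} applies to the whole sequence with $R_n=1$, and Lemma~\ref{l:lower} shows that each limit point minimizes $I_\rho$. The other assertions are Lemma~\ref{l:input} and Proposition~\ref{p:support}.
\end{proof}

\begin{remark}\label{r:rho}
For each $0<\beta<s$ there is $\rho_0(s,\beta)<1$ such that Condition~\ref{c:tail} can be dropped from Theorem~\ref{t:main} when $\rho>\rho_0$. Indeed, case (ii) gives $\mu$ with $J_\rho(\mu)=m\le A_p\le\log(1/\rho)$, and we may take $E_\mu=1$. Two applications of Pinsker's inequality give $\iint|r^{-\beta}-1|\le2\sqrt{2\log(1/\rho)}$. There are no $s+2$ points in $\R^s$ at mutual distance one (compare \cite{LM}). By compactness, the average of $|r^{-\beta}-1|$ over the pairs of any $s+2$ points is at least a constant $c(s,\beta)>0$. Sampling these points from $\mu$ gives a contradiction for $\rho$ near one.
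\end{remark}

\section{Examples of Kernels}\label{s:examples}

For $a,\beta>0$ and $\gamma>1$, the kernel $k(r)=(1+ar^\gamma)^{-\beta/\gamma}$ satisfies Conditions~\ref{c:out} and~\ref{c:rv}, and $k'/k$ is bounded. In addition,
\[
0\le a^{-\beta/\gamma}r^{-\beta}-k(r)=O(r^{-\beta-\gamma}).
\]
It therefore meets the requirements on $k$ in Condition~\ref{c:tail} whenever $s\le\beta+\gamma$. Table~\ref{tab} lists some cases. The third kernel is simulated in \cite{GA} but lies outside the theorems there. So do the Gaussian and Gaussian mixture data used in those simulations, which Proposition~\ref{p:gauss} covers for the Gaussian input kernel.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Output kernel & Range in \cite{GA} & Theorem~\ref{t:main} & Counterexample\\
\midrule
$(1+r^2/\alpha)^{-\alpha}$ & $s\le2\alpha$ & $s\le2\alpha+2$ & $s>2\alpha+2$\\
$(1+r^2)^{-1}$ & $s=2$ & $s\le4$ & $s\ge5$\\
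$(1+2r^2)^{-1/2}$ & none & $s\le3$ & $s\ge4$\\
$(1+r^4)^{-1}$ & $s\le4$ & $s\le8$ & not treated\\
\bottomrule
\end{tabular}
\caption{Output dimensions covered for kernels with polynomial decay.}\label{tab}
\end{table}

\section{A Counterexample Above the Threshold}\label{s:counter}

We now use the Gaussian input kernel and the Student kernel, with $\beta=2\alpha<s-2$. We first give a criterion under which a configuration at infinite scale is better than every configuration at finite scale. We then build an input satisfying it.

\subsection{A criterion for nonexistence}

Let $(\Omega,\lambda)$ be a probability space carrying a pair $(x,z)$ with law $\mu^*\in\PX$. A prime denotes evaluation at a second point $\omega'\in\Omega$, and single integrals of kernels are taken in $\omega'$. From now on,
\begin{align}\label{eq:stress}
r=|z-z'|,\qquad E=\iint r^{-\beta},\qquad q^*=\frac{r^{-\beta}}E,\qquad S=\frac{p(x,x')-q^*}{r^2}.
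\end{align}
The kernel $S$ plays the role of a stress in rigidity theory. We equip $\Omega\times[0,1]$ with the product of $\lambda$ and Lebesgue measure, also denoted by $\lambda$.

\begin{lemma}\label{l:certificate}
For every $c_0>0$ there is $\tau_0=\tau_0(\alpha,c_0)>0$ with the following property. Suppose that
\begin{enumerate}[label=(\arabic*),nosep]
\item $r\le4$, $c_0\le E\le1/c_0$, and $c_0\le p\le q^*(1+\tau_0r^2)$;
\item $\sup_\omega\int|S|\le\tau_0$ and $\iint S>0$;
\item $\iint S\,(f-f')^2\ge0$ for every bounded measurable $f:\Omega\times[0,1]\to\R$.
\end{enumerate}
Then $I_\rho(\mu)>J_\rho(\mu^*)$ for every $\mu\in\PX$. Also, $J_\rho(\mu)>J_\rho(\mu^*)$ unless $\mu$ is the image of $\mu^*$ under a similarity of $\R^s$.
\end{lemma}

\begin{proof}
Realize $\mu$ as the law of $(x,y)$ on $\Omega\times[0,1]$. For the claim about $J_\rho$ we may assume $E_\mu<\infty$. After a dilation of $y$, the loss under consideration is $\iint\ell(p,q)$, where
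\[
q=\Delta^{-\alpha}/E,\qquad\Delta=\epsilon^2+|y-y'|^2 .
\]
Here $\epsilon>0$ for $I_\rho$ and $\epsilon=0$ for $J_\rho$. Suppose that $\iint\ell(p,q)\le\iint\ell(p,q^*)$. We will show that $\epsilon=0$ and $|y-y'|=r$ almost everywhere. Then $y$ is an isometric image of $z$, and both claims follow. Constants below depend only on $\alpha$ and $c_0$.

For $\tau_0\le1/16$ we have $p\le2q^*$, so
\[
\ell(p,q^*)\le(p-q^*)^2/q^*\le|p-q^*|\le16|S|.
\]
In particular, $\iint\ell(p,q)\le16\tau_0$. Choose a constant $L$ such that $\Delta>L^2$ implies $q\le c_0/2$, and hence $\ell(p,q)\ge c_1:=\ell(c_0,c_0/2)$. For small $\tau_0$, the set $\{\Delta>L^2\}$ has measure less than $1/2$. Thus $\epsilon\le L$, and after a translation $B=\{|y|\le L\}$ has measure at least $1/2$. Put
\[
O=\{|y|>2L\},\qquad f=y\one_{O^c},\qquad\bar\Delta=\epsilon^2+|f-f'|^2\le17L^2,
\]
\[
\Gamma=\ell(p,q)-\ell(p,q^*)-\alpha S\,(\bar\Delta-r^2).
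\]
Since $\iint Sr^2=\iint(p-q^*)=0$, hypothesis (3) gives
\begin{align}\label{eq:Gamma}
\iint\Gamma\le-\alpha\epsilon^2\iint S .
\end{align}

We now bound $\Gamma$ from below. On $O^c\times O^c$ we have $\bar\Delta=\Delta$. With $t=\Delta/r^2$ and $g(t)=\alpha\log t+t^{-\alpha}-1\ge0$,
\begin{align*}
\Gamma&=q^*g(t)-\alpha(p-q^*)(t-1-\log t)\\
&\ge q^*\bigl[g(t)-\alpha\tau_0r^2(t-1-\log t)\bigr]\ge\tfrac12q^*g(t)
\end{align*}
for small $\tau_0$. To see the last step, use $t-1-\log t\le Cg(t)$ when $t\le2$. When $t>2$, use $g(t)\ge g(2)>0$ and $r^2(t-1-\log t)\le\Delta\le17L^2$.

On the remaining pairs, $\Gamma\ge\ell(p,q)-C|S|$, and $\ell(p,q)\ge c_1$ on $O\times B$. The integral of $\Gamma$ over these pairs is at least $(c_1/2-2C\tau_0)\lambda(O)\ge c_1\lambda(O)/4$ for small $\tau_0$. Comparison with \eqref{eq:Gamma} forces $\epsilon=0$, $\lambda(O)=0$, and $t=1$ almost everywhere.
\end{proof}

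\subsection{Construction of the input}

Let $\xi,\xi'$ be independent and uniform on $\mathbb S^{s-1}$. Hats denote quantities on this sphere:
\[
\hat r=|\xi-\xi'|,\qquad\hat E=\int\hat r^{-\beta},\qquad\hat q=\hat r^{-\beta}/\hat E,\qquad\hat S=1+s\,\xi\cdot\xi'.
\]
Note that $\int\hat S=1$ and $\int\hat S\hat r^2=0$. We aim to make $S$ close to a small multiple of $\hat S$. Since $\hat r^{-\beta-2}$ need not be integrable on the sphere, $z$ will range over a thin shell.

Fix $\gamma\in(0,1)$ with $\beta+2+\gamma<s$. Then
\begin{align}\label{eq:integrable}
\int\hat r^{-\beta-1-\gamma}<\infty .
\end{align}
The ratio $\hat S/\hat q$ is a continuous function of $\hat r^2\in[0,4]$. Approximating it within $1/20$ and subtracting a constant, we find a polynomial $P_1$ with
\begin{align}\label{eq:P1}
|P_1(\hat r^2)-\hat S/\hat q|\le\frac1{10},\qquad\int\hat q\,\hat r^2P_1(\hat r^2)=0 .
\end{align}
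The construction has one small parameter $\eta$. Put
\[
\Lambda=\log(1/\eta),\qquad\tau=1/\Lambda,\qquad\zeta=\eta\Lambda^3,\qquad\delta=\eta^{2/\gamma}.
\]
All estimates below hold as $\eta\downarrow0$, uniformly in the remaining variables. In particular, constants do not depend on the dimension $d$, which will depend on $\eta$.

Let $P=P_1+b$ and $Q(t)=\tau t^2P(t^2)$, with the constant $b$ chosen so that
\begin{align}\label{eq:phat}
\hat p=\hat q\,e^{Q(\hat r)-\zeta}\qquad\text{satisfies}\qquad\int\hat p=1 .
\end{align}
The integral increases continuously from $0$ to $\infty$ with $b$. For fixed $b$ it equals $1+\tau b\int\hat q\hat r^2+o(\tau)$. So $b$ exists and tends to zero. Define $\rho\in(0,1)$ by $\log(1/\rho)=\int\hat p\log\hat p$, and put $a_0=\sqrt{\alpha/6}$.

\begin{lemma}\label{l:features}
For small $\eta$ there are $d>s$ and a smooth map $\Psi:\R^s\setminus\{0\}\to\R^{d-s}$, equivariant for an orthogonal representation of $\mathrm O(s)$, such that
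\[
|\Psi(z)-\Psi(z')|^2+a_0^2\hat r^2=\alpha\log(1+r^2/\delta^2)-Q(\hat r)+O(\eta)
\]
whenever $|z|,|z'|\in[1,1+\eta]$, where $\xi=z/|z|$ and $\xi'=z'/|z'|$.
\end{lemma}

\begin{proof}
Frullani's formula and $r=\hat r+O(\eta)$ give
\[
\log(1+r^2/\delta^2)=\int_0^\infty(1-e^{-tr^2})\frac{e^{-\delta^2t}-e^{-t}}t\dd t+\log(1+\hat r^2)+O(\eta).
\]
The weight in the integral is positive and integrable. Up to a uniform error $\eta$, the integral is therefore a finite positive combination of functions
\[
1-e^{-tr^2}=\frac12\sum_{j\ge0}\frac{(2t)^j}{j!}\bigl|e^{-t|z|^2}z^{\otimes j}-e^{-t|z'|^2}z'^{\otimes j}\bigr|^2 .
\]
Next,
\[
\log(1+\hat r^2)=\sum_{j\ge1}\frac{(2/3)^j}j\bigl(1-(\xi\cdot\xi')^j\bigr),\qquad
1-(\xi\cdot\xi')^j=\tfrac12|\xi^{\otimes j}-\xi'^{\otimes j}|^2 .
\]
The polynomial $Q(\hat r)$ is a combination of a fixed finite set of the functions $1-(\xi\cdot\xi')^j$, with coefficients $O(\tau)$. Also $a_0^2\hat r^2=\frac\alpha3(1-\xi\cdot\xi')$. So $\alpha\log(1+\hat r^2)-Q(\hat r)-a_0^2\hat r^2$ has an expansion of the same form with positive coefficients. Truncate these uniformly convergent series. The resulting tensors, multiplied by the square roots of their coefficients, are the components of $\Psi$.
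\end{proof}

Let $\Omega=\mathbb S^{s-1}\times[0,1]\times\{v\in\R^d:|v|\le1\}$, with points $\omega=(\xi,u,v)$. Under $\lambda$, the three coordinates are independent, $\xi$ is uniform, $u$ has a fixed density in $C_c^\infty((0,1))$, and $v$ has a smooth radial density compactly supported in the open unit ball. For a Borel map $c:\Omega\to\R^s$ with supremum norm $\|c\|\le\eta\Lambda^{3/2}$, define
\begin{align}\label{eq:xc}
z=(1+\eta u)\xi,\qquad x_c=\bigl(\Psi(z),\,a_0(\xi+c)\bigr)+\eta_1v\in\R^d,
\end{align}
where $\eta_1=\eta/(1+\sup_\Omega|\Psi(z)|)$. The variable $v$ will give the input a density, and the correction $c$ will balance the forces exactly. Note that $r$, $E$, and $q^*$ do not depend on $c$.

Put $\varepsilon_c=\eta+\|c\|$. Lemma~\ref{l:features} gives
\begin{align}\label{eq:Dc}
D_c:=|x_c-x_c'|^2+\beta\log\delta=\alpha\log(\delta^2+r^2)-Q(\hat r)+O(\varepsilon_c).
\end{align}
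Since $r^2=(|z|-|z'|)^2+|z||z'|\hat r^2$, we also have
\begin{align}\label{eq:r}
\max(\hat r,\eta|u-u'|)\le r\le\sqrt{\delta^2+r^2}\le\hat r+3\eta .
\end{align}
Take the law of $x_c$ as the input law. Write $\sigma_c(\omega)$, $\pi_c(\omega,\omega')$, and $p_c(\omega,\omega')$ for the resulting $\sigma^*$, $\pi$, and $p$, evaluated at $x_c$ and $x_c'$. Thus $\pi_c(\omega,\cdot)$ is proportional to $e^{-\sigma_c(\omega)D_c(\omega,\cdot)}$.

\begin{lemma}\label{l:calibration}
For small $\eta$, $\sigma_c(\omega)$ exists and is unique for every $\omega\in\Omega$. We have $\sigma_c=1+O(\varepsilon_c)$, $E=\hat E+O(\eta)$, and
\begin{align}\label{eq:pc}
\pi_c=q^*\chi\exp\bigl(Q(r)-\zeta+O(\varepsilon_c\Lambda)\bigr),\qquad\chi=(1+\delta^2/r^2)^{-\alpha}.
\end{align}
The same formula holds for $p_c$.
\end{lemma}

\begin{proof}
Let $\hat D=\beta\log\hat r-Q(\hat r)$, so that $\hat p=e^{-\hat D}/(\hat Ee^\zeta)$. By \eqref{eq:Dc} and \eqref{eq:r}, $D_c\le C$ and
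\[
-C\varepsilon_c\le D_c-\hat D\le C\varepsilon_c/\hat r .
\]
For $|\sigma-1|\le\min(1/2,\gamma/(2\beta))$ and $j=0,1,2$, the mean value theorem gives
\[
\bigl|D_c^je^{-\sigma D_c}-\hat D^je^{-\sigma\hat D}\bigr|\le C\varepsilon_c\,\hat r^{-\beta-1-\gamma}.
\]
The right side is integrable by \eqref{eq:integrable}. So replacing $\hat D$ by $D_c$ changes the normalizer, the relative entropy, and the variance of the exponent under the tilt by $O(\varepsilon_c)$.

For $\hat D$, the relative entropy equals $\log(1/\rho)$ at $\sigma=1$. Its $\sigma$-derivative is $\sigma$ times the variance of $\hat D$. This is bounded below, since $\hat D=\beta\log\hat r+O(\tau)$. Hence $D_c$ has a simple root $\sigma_c=1+O(\varepsilon_c)$, which is unique by Lemma~\ref{l:mono}. The normalizer at this root is $\hat Ee^\zeta(1+O(\varepsilon_c))$.

Likewise, $|r^{-\beta}-\hat r^{-\beta}|\le C\eta\hat r^{-\beta-1}$ gives the estimate for $E$. Formula \eqref{eq:pc} now follows from \eqref{eq:Dc}, since $D_c=O(\Lambda)$ and $Q(\hat r)=Q(r)+O(\eta)$. Its main term is symmetric, so it also holds for $p_c$.
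\end{proof}

We will use the bound $0\le1-\chi\le C(\delta/r)^\gamma$.

\subsection{Balancing the forces}

Define
\[
\cF(c)(\omega)=\int(p_c-q^*)\frac{z-z'}{r^2}\dd\lambda(\omega').
\]
For a function $h$ on $\Omega$, let $\bar h(\xi)$ be its average over $(u,v)$.

\begin{lemma}\label{l:force}
We have $\|\cF(0)\|=O(\eta\Lambda)$. There are constants $b_1,b_2>0$, independent of $\eta$, such that $M(\xi)=b_1\xi\xi^T+b_2(\mathrm{Id}-\xi\xi^T)$ satisfies
\begin{align}\label{eq:linear}
\frac d{dt}\Big|_{t=0}\cF(c+th)(\omega)=-M(\xi)h(\omega)+o(1)\|h\|
\end{align}
whenever $\|c\|<\eta\Lambda^{3/2}$ and $h:\Omega\to\R^s$ is bounded and Borel with $\bar h\equiv0$.
\end{lemma}

\begin{proof}
Let $\Phi(y)=|y|^{-\beta-2}(e^{Q(|y|)-\zeta}-1)y$. By \eqref{eq:pc} and \eqref{eq:integrable},
\[
\cF(0)=E^{-1}\int\Phi(z-z')+O(\eta\Lambda+\delta^\gamma).
\]
By symmetry, $\int\Phi(\xi-\xi')$ is parallel to $\xi$. Since $\xi\cdot(\xi-\xi')=\hat r^2/2$, its component along $\xi$ is $\frac12\hat E\int(\hat p-\hat q)=0$. Now write
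\[
\Phi(y)=e^{-\zeta}|y|^{-\beta-2}(e^{Q(|y|)}-1)y+(e^{-\zeta}-1)|y|^{-\beta-2}y .
\]
The first term has gradient $O(|y|^{-\beta})$. By \eqref{eq:r}, every point on the segment from $\xi-\xi'$ to $z-z'$ has norm at least $\hat r$. Hence
\[
|\Phi(z-z')-\Phi(\xi-\xi')|\le C\eta\hat r^{-\beta}+C\zeta\hat r^{-\beta-1}\min(1,\eta/\hat r).
\]
The integral of the right side is $O(\eta+\zeta\eta^\gamma)=O(\eta)$. This proves the first claim.

Let a dot denote the derivative in \eqref{eq:linear}. From \eqref{eq:xc},
\[
\dot D=2a_0^2(\xi-\xi')\cdot(h-h')+O(\varepsilon_c)\|h\|.
\]
Each root $\sigma_c(\omega)$ is simple, so it is differentiable in $t$. The mass and the entropy of a row are fixed. Therefore $\dot\pi/\pi_c$ is orthogonal to $1$ and $D_c$ in $L^2(\pi_c(\omega,\cdot)\lambda)$, and
\begin{align}\label{eq:pidot}
\dot\pi(\omega,\omega')=-\sigma_c(\omega)\,\pi_c(\omega,\omega')\bigl[\dot D-A(\omega)-B(\omega)D_c\bigr].
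\end{align}
Here $A+BD_c$ is the orthogonal projection of $\dot D(\omega,\cdot)$ onto the span of $1$ and $D_c$. The derivative of the force is
\begin{align}\label{eq:Fdot}
\dot\cF(\omega)=\frac12\int\bigl(\dot\pi(\omega,\omega')+\dot\pi(\omega',\omega)\bigr)\frac{z-z'}{r^2}.
\end{align}

As $\eta\downarrow0$, we have $\sigma_c\to1$ and
\[
\pi_c\to\hat q,\qquad D_c\to\beta\log\hat r,\qquad\frac{z-z'}{r^2}\to\frac{\xi-\xi'}{\hat r^2},
\]
uniformly where $\hat r$ is bounded below. These three kernels are bounded by $C\hat r^{-\beta}$, $C(1+|\log\hat r|)$, and $\hat r^{-1}$. The limiting Gram matrix of $1$ and $D_c$ is invertible. By \eqref{eq:integrable}, replacing all kernels by their limits changes $A$, $B$, and \eqref{eq:Fdot} by $o(1)\|h\|$.

The limiting kernels depend on $\omega'$ only through $\xi'$. Since $\bar h=0$, the terms containing $h'$ integrate to zero. In particular, the limiting $A(\omega)$ and $B(\omega)$ are linear functions of $h(\omega)$, with coefficients depending only on $\xi$. So the terms containing $A(\omega')$ and $B(\omega')$ also integrate to zero. What remains is $-M(\xi)h(\omega)$, where
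\[
M(\xi)h=\int\hat q\,\Bigl[2a_0^2(\xi-\xi')\cdot h-\tfrac12(A+B\beta\log\hat r)\Bigr]\frac{\xi-\xi'}{\hat r^2},
\]
and $A+B\beta\log\hat r$ is the projection of the first term in the bracket.

By equivariance, $M$ has the stated form. If $h$ is a unit vector orthogonal to $\xi$, then $A=B=0$ by symmetry, and $b_2=2a_0^2\int\hat q\,(\xi'\cdot h)^2\hat r^{-2}>0$. If $h=\xi$, the bracket has $\hat q$-mean $\frac12a_0^2\int\hat q\hat r^2$, and so $b_1=\frac14a_0^2\int\hat q\hat r^2>0$.
\end{proof}

\begin{proposition}\label{p:balance}
For small $\eta$ there is a continuous $c$ with $\|c\|=O(\eta\Lambda)$ and $\cF(c)\equiv0$. The law of $x_c$ has a density in $C_c^\infty(\R^d)$.
\end{proposition}

\begin{proof}
The group $\mathrm O(s)$ acts on $\R^d=\R^{d-s}\oplus\R^s$ by Lemma~\ref{l:features}. It acts on $\Omega$ through $\xi$ and $v$, preserving $\lambda$. Let $\mathcal B$ be the Banach space of continuous equivariant maps $c:\Omega\to\R^s$ with $\bar c=0$. For small $c\in\mathcal B$, the force $\cF(c)$ is equivariant. It is also continuous, since $z$ has a bounded density and $\beta+1<s$. By Lemma~\ref{l:force}, the map
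\[
c\longmapsto c+M^{-1}\bigl(\cF(c)-\overline{\cF(c)}\bigr)\in\mathcal B
\]
has Lipschitz constant $o(1)$ on the closed ball of radius $\frac12\eta\Lambda^{3/2}$, and its value at zero is $O(\eta\Lambda)$. It therefore has a fixed point with $\|c\|=O(\eta\Lambda)$.

At this point $\cF(c)$ is an equivariant function of $\xi$ alone, so it equals $b_3\xi$ for a constant $b_3$. Exchanging $\omega$ and $\omega'$ gives
\[
b_3\int|z|\dd\lambda=\int\cF(c)\cdot z\dd\lambda=\frac12\iint(p_c-q^*)=0 .
\]
Hence $\cF(c)\equiv0$.

We next show that $c$ is smooth. Let $\mu_X$ be the law of $x_c$. Since the roots in Lemma~\ref{l:calibration} are simple, the associated function $p$ is defined and smooth near $x_c(\Omega)\times x_c(\Omega)$. For $x$ near $x_c(\Omega)$ and $y\in\R^s$, put
\[
G(x,y)=\int\Bigl(p(x,x_c')-\frac{|y-z'|^{-\beta}}E\Bigr)\frac{y-z'}{|y-z'|^2}\dd\lambda(\omega').
\]
Then $G(x_c,z)=0$ on $\Omega$. Use $(z,v)$ as coordinates on the interior of $\Omega$. In them, $\lambda$ has a smooth compactly supported density. After integration in $v'$, $G(x,\cdot)$ is a sum of convolutions with $y|y|^{-2}$ and $y|y|^{-\beta-2}$. Both kernels have locally integrable gradients, because $\beta+2<s$. Consequently, if $c$ is $C^j$ in the interior for some $j\ge0$, then $G$ is $C^{j+1}$.

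Apply \eqref{eq:linear} to a function $h$ supported at the single point $\omega$. It has $\bar h=0$ and does not change $\mu_X$. We find that the derivative of $G$ in the last $s$ coordinates of $x$, at $(x_c,z)$, is $a_0^{-1}(-M(\xi)+o(1))$. This matrix is invertible. The implicit function theorem, applied to $G(x_c,z)=0$ and \eqref{eq:xc}, shows that $c$ is $C^{j+1}$. By induction, $c$ is smooth in the interior.

Finally, we show that $(z,v)\mapsto x_c$ is a submersion. With $e=(z-z')/r$ and $S$ as in \eqref{eq:stress},
\[
\partial_yG(x_c,z)=\beta\int q^*r^{-2}ee^T+\int S\,(\mathrm{Id}-2ee^T).
\]
The first matrix is at least a positive constant times $\int(z-z')(z-z')^T\ge s^{-1}\mathrm{Id}$. The second is $O(\tau)$ by Lemma~\ref{l:stress} below, whose proof does not use this proposition. So $\partial_yG$ is invertible.

Given $\dot x\in\R^d$, take $\dot z=-(\partial_yG)^{-1}\partial_xG\,\dot x$. Choose $\dot v$ so that the variation of $(\Psi(z),a_0\xi)+\eta_1v$ equals $\dot x$. Differentiating $G(x_c,z)=0$ in the direction $(\dot z,\dot v)$ gives $\partial_xG\,(0,a_0\dot c)=0$, so $\dot c=0$. Thus the variation of $x_c$ is $\dot x$, as required. The image of a $C_c^\infty$ density under a smooth submersion is again a $C_c^\infty$ density.
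\end{proof}

\subsection{Proof of Theorem~\ref{t:sharp}}

\begin{lemma}\label{l:stress}
For small $\eta$ and $\|c\|\le\eta\Lambda^{3/2}$, the kernel $S=(p_c-q^*)/r^2$ satisfies
\[
\sup_\omega\int|S/\tau-\hat S|\le\frac15 .
\]
Moreover, $C^{-1}\le p_c\le q^*(1+C\tau r^2)$.
\end{lemma}

\begin{proof}
The error $O(\varepsilon_c\Lambda)$ in \eqref{eq:pc} is $o(\zeta)$. Hence $p_c\le q^*e^{Q(r)}$, which gives the upper bound on $p_c$. The lower bound follows from $q^*\chi=(\delta^2+r^2)^{-\alpha}/E$. The same formula gives
\begin{align}\label{eq:Serror}
|S-\tau q^*P(r^2)|\le Cr^{-\beta}\bigl(\tau^2+\zeta r^{-2}+\delta^\gamma r^{-2-\gamma}\bigr).
\end{align}
By \eqref{eq:r} and independence, $\lambda\{\omega':r\le t\}\le Ct^{s-1}\min(1,t/\eta)$. Bound the minimum first by $(t/\eta)^{1-\gamma}$ and then by $t/\eta$. Since $\beta+2+\gamma<s$, we obtain
\[
\int r^{-\beta-2}\le C\eta^{\gamma-1},\qquad\int r^{-\beta-2-\gamma}\le C\eta^{-1}.
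\]
The integral of \eqref{eq:Serror} is thus $O(\tau^2+\eta^\gamma\Lambda^3+\eta)=o(\tau)$. Since $b\to0$, \eqref{eq:r} and \eqref{eq:integrable} also give $\int|q^*P(r^2)-\hat qP_1(\hat r^2)|=o(1)$. The claim follows from \eqref{eq:P1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Take $c$ from Proposition~\ref{p:balance}. Let $\mu_X$ be the law of $x_c$ and $\mu^*$ the law of $(x_c,z)$. Conditions~\ref{c:in}--\ref{c:rv} hold. By Lemmas~\ref{l:calibration} and~\ref{l:stress}, hypotheses (1) and (2) of Lemma~\ref{l:certificate} hold for small $\eta$, with $c_0$ independent of $\eta$. Indeed, $\sup_\omega\int|S|=O(\tau)$ and $\iint S\ge4\tau/5$.

To check (3), let $f$ be bounded and measurable on $\Omega\times[0,1]$. Since $\int S\,(z-z')=\cF(c)=0$, adding an affine function of $z$ to $f$ does not change $\iint S(f-f')^2$. The matrix $\int z\xi^T\dd\lambda$ is a positive multiple of the identity, so we may arrange that $\int f\dd\lambda=0$ and $\int f\xi\dd\lambda=0$. Then $\iint\hat S(f-f')^2=2\int f^2\dd\lambda$. By Lemma~\ref{l:stress} and symmetry,
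\[
\frac1\tau\iint S\,(f-f')^2\ge2\int f^2\dd\lambda-2\iint|S/\tau-\hat S|\,(f^2+f'^2)\ge\frac65\int f^2\dd\lambda\ge0 .
\]

Lemma~\ref{l:certificate} now shows that $\mu^*$ is the unique minimizer of $J_\rho$ up to similarities. With Lemma~\ref{l:infinity}, it also gives
\[
I_\rho(\mu)>J_\rho(\mu^*)=m_\infty\ge m\qquad\text{for every }\mu\in\PX .
\]
Thus $I_\rho$ has no minimizer, and case (i) in the proof of Theorem~\ref{t:all} cannot occur. Almost surely, therefore, $Z_n\to0$ along every nearly optimal sequence. If a ball of radius $R$ contains $N$ of the output points, then
\[
Z_n\ge k(2R)\frac{N(N-1)}{n(n-1)} .
\]
This proves \eqref{eq:escape}.
\end{proof}

\end{document}
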